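\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Bas}{\mathrm{Bas}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{On the Optimality of the Initial Basin in Deep Networks\\ of Nearly Minimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The activation pattern of a ReLU network on its training set partitions the parameter space into regions. Safran and Shamir asked when the region of a random initialization already contains a good solution, and gave answers for two-layer networks on special datasets. We answer the question for deep networks, arbitrary separated data and arbitrary labels. For $m$ points with constant separation, depth $O(\log m)$ and width $\tilde O(\sqrt m)$ suffice for the following to hold with high probability under Gaussian initialization: from \emph{every} point of the initial region, a straight line of decreasing loss leads to a global minimum, and no neuron changes its state on any training point along the way. In particular, the initial basin has no bad local minima and all its sublevel sets are connected, with a nearly linear number of parameters. The width is optimal up to logarithms, and additional depth cannot replace it. Slightly below $\sqrt m$, in input dimension at most $\sqrt m$ and at any polynomial depth, no network in the initial region does noticeably better than the zero predictor on random labels.
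\end{abstract}

\section{Introduction}

The training objective of a ReLU network is non-convex, and one source of difficulty is combinatorial: it must be decided which neurons are active on which training points. A random initialization makes all of these decisions without looking at the labels. It is natural to ask how many of them need to be revised.

\citet{ss} showed that for two-layer networks the answer is sometimes ``none''. The parameters sharing the initial activation pattern form a \emph{basin}, on which local minima are global and sublevel sets are connected, and overspecification can make its minimal value small. Their results cover singleton inputs, linearly independent inputs, at most $d$ tight clusters in $\R^d$, and widths exponential in the rank of the data. For deep networks they proved a different statement: under mild conditions, with probability about $1/2$, some monotone path leads from the initialization to a global minimum. That path may be curved and may cross many regions. This leaves open the case of most interest, namely a deep network, on general data, with far fewer neurons than training points.

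In the first part of this paper (Sec.~\ref{sec:paths}), we show that both phenomena occur together in this case, in a strong form. Take any $m$ points on the sphere at pairwise distance at least $\delta$, and a Gaussian network of depth about $\log(m)/\delta$. Suppose that its hidden layers have size at least $\mathrm{poly}(\log m,1/\delta)$, and that there are $m\cdot\mathrm{poly}(\log m,1/\delta)$ weights between the last two of them. Then with high probability, \emph{every} labeling is fitted exactly by a network with the initial activation pattern. Such a network is reached from every point of the region along a straight line on which the loss decreases. The region is in general not convex, yet its components have the other defining properties of a basin.

The mechanism is an effect usually regarded as a defect of depth. A deep random network maps all inputs to nearly parallel vectors, and it also makes their pairwise angles nearly equal. The common direction then acts as a large random bias, so a noticeable fraction of the deep neurons is active on only about $\sqrt m$ points. Two consecutive layers of such neurons can address each training point separately.

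In the second part (Sec.~\ref{sec:width}), we show that $\sqrt m$ is the critical width at all larger depths too. This does not follow from counting parameters, since much narrower networks can fit any labels if they are deep enough. The obstruction is that a random network of width $n$ has only $\tilde O(n)$ neurons that act non-linearly on the data, at any polynomial depth.

These results concern the geometry of the objective. They imply a linear rate for gradient descent projected onto the region, but they do not describe unconstrained gradient descent. We also leave open whether the depth must grow with $m$ for a nearly linear number of parameters to suffice.

We now discuss related work. Standard results on benign landscapes for arbitrary data require a layer with at least $m$ neurons \citep{livni,nh,nguyen}. The closest work to ours is \citet{kmtm}. For two-layer networks on one-dimensional inputs, they show that most regions contain a global minimum at width $O(m\log m)$. For deep networks, they show that the Jacobian has full rank on most patterns when the last hidden layer has more than $m$ neurons. Full rank excludes bad stationary points, but does not imply that the region contains a global minimum. \citet{bam} bound the smallest eigenvalue of the neural tangent kernel under a condition on the last two hidden layers like ours, for smooth activations and i.i.d.\ data. At large polynomial widths, gradient descent changes only a small fraction of the pattern \citep{als}. Convex programs with sampled patterns \citep{pe,kp} concern two-layer networks and use each pattern twice, with opposite output signs, which a random initialization does not do.

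Memorization with about $m$ weights is known when all weights may be chosen \citep{ysj,ver}. In particular, \citet{ver} uses sparse random layers with purposely large biases, whereas we show that zero-bias initialization produces enough sparsity by itself. Our combinatorial condition is a relative of superimposed codes \citep{ks}. The collapse of angles with depth is well studied \citep{cs,hdr,jn}, and \citet{bal} observed that deep neurons tend to be always active or always inactive.

\section{Preliminaries and Notation}

We write $[k]=\{1,\dots,k\}$ and $[z]_+=\max\{0,z\}$. The letters $c,C$ denote positive universal constants, which may change from line to line.

\subsection{ReLU Networks and the Objective Function}

A network of depth $h$ has hidden layers of sizes $n_1,\dots,n_{h-1}$ and a linear scalar output. With parameters $\W=(W_1,b_1,\dots,W_{h-1},b_{h-1},v)$, it computes
\[
O_0(x)=x,\qquad O_\ell(x)=[W_\ell O_{\ell-1}(x)+b_\ell]_+,\qquad N(\W)(x)=\ip{v,O_{h-1}(x)}.
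\]
The training points $x_1,\dots,x_m\in\R^d$, $m\ge3$, are unit vectors. They are \emph{$\delta$-separated}, for $\delta\in(0,1]$, if $\|x_s-x_t\|\ge\delta$ for all $s\ne t$. Let $P(\W)\in\R^m$ be the vector of predictions. The objective is $L(P(\W))$, where $L:\R^m\to\R$ is convex and encodes the labels. The squared loss is $L(p)=\frac1m\|p-y\|^2$. Throughout, $\eta\in(0,1/2)$ is a failure probability and
\[
\Lambda=\log(mh/\eta).
\]

\subsection{Basins}

A neuron is \emph{active} on $x_t$ if its pre-activation there is positive. Its \emph{active set} consists of all such $t$.

\begin{definition}
Fix an initialization $\W^{(0)}$. Consider all pre-activations on all training points, together with all output weights. The \emph{closed region} $\overline\Reg$ is the set of $\W$ at which each of these quantities is $\ge0$ if it is positive at $\W^{(0)}$, and $\le0$ otherwise. The \emph{open region} $\Reg$ is defined by the corresponding strict inequalities. If $\W^{(0)}\in\Reg$, the \emph{initial basin} $\mathcal B$ is its connected component in $\Reg$. We put
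\[
\Bas(\W^{(0)})=\inf_{\W\in\overline\Reg}L(P(\W)).
\]
\end{definition}

For two-layer networks without biases, $\overline\Reg$ is the basin of \citet{ss}. For deeper networks it may be larger than the closure of $\mathcal B$. Sec.~\ref{sec:paths} finds solutions in the smallest of these sets, and the lower bound in Sec.~\ref{sec:width} applies to the largest. All results hold whether the biases are free or fixed at zero.

\subsection{Initialization Scheme}

\begin{assumption}
The initial biases are zero. The initial weights are independent centered Gaussians, with a positive variance that depends only on the layer.
\end{assumption}

We make this assumption throughout. It includes He initialization. By positive homogeneity the variances do not affect the regions, so we take them to be $1$.

\section{Deep Networks: Straight Paths to Global Minima}\label{sec:paths}

The property we establish does not involve the labels. It says that the predictions can be moved in any direction, arbitrarily far, along a ray that stays in the region.

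\begin{definition}
The initialization is \emph{transparent} if $\W^{(0)}\in\Reg$ and there is a continuous map $U$ from $\Reg\times\R^m$ to the parameter space, with $U(\W,0)=0$, such that for all $\W\in\Reg$, $r\in\R^m$ and $\lambda\ge0$,
\[
\W+\lambda U(\W,r)\in\Reg\qquad\text{and}\qquad P(\W+\lambda U(\W,r))=P(\W)+\lambda r .
\]
\end{definition}

\begin{lemma}\label{lem:basin}
If the initialization is transparent, then $P(\mathcal B)=\R^m$, and the following hold for every convex $L$.
\begin{enumerate}
\item If $L$ attains its minimum, every non-optimal $\W\in\Reg$ is joined to a global minimum by a segment in $\Reg$ on which the objective is convex and strictly decreasing.
\item Every local minimum in $\Reg$ is a global minimum over the whole parameter space. If $L$ is differentiable, so is every stationary point in $\Reg$.
\item Every sublevel set of the objective in $\mathcal B$ is path-connected.
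\end{enumerate}
\end{lemma}

Our key lemma shows that transparency can be certified from the activation pattern alone. This is why the conclusions hold on the entire region, however the lower layers move within it. Let $A_i$ be the active set of neuron $i$ in layer $h-1$, and $B_j$ that of neuron $j$ in layer $h-2$.

\begin{definition}
Neuron $i$ is \emph{free} if for every $s\in[m]$ there is a \emph{witness} $j$ such that
\[
s\in B_j\qquad\text{and}\qquad B_j\cap A_i\subseteq\{s\}.
\]
The initialization has a \emph{free cover} if $\W^{(0)}\in\Reg$ and, for every $t\in[m]$ and $\sigma\in\{\pm1\}$, there is a free neuron $i=i(t,\sigma)$ with $t\in A_i$ and $\sign(v_i)=\sigma$.
\end{definition}

\begin{lemma}\label{lem:key}
An initialization with a free cover is transparent, and $U$ changes only $W_{h-1}$.
\end{lemma}

Witnesses for points inside $A_i$ let us raise the output of neuron $i$ at one point at a time. Witnesses for points outside $A_i$ let us keep it inactive everywhere else. Both lemmas are proved in Appendix~\ref{app:basin}.

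\subsection{Separated Data}

We now state our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ for which the following holds. Suppose that the data is $\delta$-separated, that $h\ge C/\delta$, that every hidden layer has size at least $Ch^3\Lambda^4$, and that
\[
n_{h-2}\,n_{h-1}\ \ge\ C\,h^4\Lambda^6\,m^{1+C/(\delta h)} .
\]
Then with probability at least $1-\eta$, the initialization has a free cover. In particular, the conclusions of Lemma~\ref{lem:basin} hold simultaneously for all labels and all convex losses.
\end{theorem}

At depth $h=\lceil C\log(m)/\delta\rceil$, the factor $m^{C/(\delta h)}$ is at most $e$. For constant $\delta$ and $\eta$, two layers of size $O(\sqrt m\log^5m)$ then suffice, and the remaining layers may have polylogarithmic size. This network has $\tilde O(m+d)$ parameters, while $m$ are needed to fit all real labelings. For any fixed $\epsilon>0$, constant depth suffices with width $m^{1/2+\epsilon}$.

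The idea of the proof is as follows. After about $h$ layers the points are nearly equiangular, with angles of order $1/h$. The pre-activations of a neuron therefore resemble $g+g_t/h$, with $g,g_1,\dots,g_m$ standard Gaussians. For any $p$, the neuron is active on a given point and on at most a $p$ fraction of the others with probability roughly $p$. Consequently, $\tilde O(m/K)$ neurons in layer $h-1$ cover the data by active sets of size about $K$. Likewise, $\tilde O(K)$ neurons in layer $h-2$ supply witnesses for sets of that size. The product of these sizes is $\tilde O(m)$. The proof, in Appendix~\ref{app:main}, must also deal with the dependence of the active sets on their own witnesses.

Some dependence on $\delta$ is necessary (see Appendix~\ref{app:sep}). The solutions we construct may be far from the initialization, but they are only polynomially far, and a local method finds a global minimum efficiently.

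\begin{proposition}\label{prop:pgd}
In the setting of Thm.~\ref{thm:main}, let $n=\max_\ell n_\ell$, and freeze all parameters other than $W_{h-1}$. The matrices $W_{h-1}$ that keep the network in $\overline\Reg$ form a polyhedral cone. With probability at least $1-2\eta$, there is a step size such that, for all labels, each step of gradient descent projected onto this cone multiplies the squared loss by at most $1-1/\kappa$, where $\kappa=Cm^2n^4h^4\Lambda^2$.
\end{proposition}

\subsection{Nearly Orthogonal Data}

If the inputs are nearly equiangular to begin with, the effect appears at small depths. Let $\rho_0=0$ and
\[
\rho_{\ell+1}=\frac1\pi\Big(\sqrt{1-\rho_\ell^2}+\rho_\ell(\pi-\arccos\rho_\ell)\Big),\qquad \gamma_h=\frac1{\rho_{h-3}+\rho_{h-2}} .
\]

\begin{theorem}\label{thm:orth}
For every $h\ge5$ and $\gamma>\gamma_h$ there are $\mu>0$ and $m_0$ with the following property. If $m\ge m_0$, $|\ip{x_s,x_t}|\le\mu$ for all $s\ne t$, and every hidden layer has size at least $m^\gamma$, then the initialization has a free cover with probability at least $1-1/m$.
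\end{theorem}

Here $\gamma_5\approx0.91$, $\gamma_6\approx0.78$, $\gamma_{10}\approx0.61$, and $\gamma_h=\frac12+O(h^{-2})$. Thus five layers already allow polynomially fewer neurons than training points. The assumption holds with high probability for uniformly random points when $d/\log m$ is large.

\section{Networks of Any Depth: The Critical Width}\label{sec:width}

In this section all hidden layers have the same size $n$. The width required by Thm.~\ref{thm:main} grows polynomially with the depth. For the basin value alone, this dependence can be made logarithmic.

\begin{theorem}\label{thm:upper}
Suppose that the data is $\delta$-separated, $h\ge C\log(m)/\delta$, and $n\ge C\delta^{-2}\Lambda^5(\sqrt m+\Lambda^2/\delta)$. Then with probability at least $1-\eta$ we have $P(\overline\Reg)=\R^m$. In particular, for the squared loss, $\Bas(\W^{(0)})=0$ for all labels.
\end{theorem}

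The converse needs no assumption on the inputs.

\begin{theorem}\label{thm:lower}
Let $h\ge2$ and $n\ge C\Lambda$, and let the labels be independent uniform signs. For the squared loss, with probability at least $1-\eta$ over the labels and the initialization,
\[
\Bas(\W^{(0)})\ \ge\ 1-C\Lambda^3\sqrt{\frac{n(n+d)}{m}} .
\]
\end{theorem}

The zero predictor has loss $1$. So for constant $\delta$, for $d\le\sqrt m$, and at every depth from $C\log(m)/\delta$ up to any polynomial in $m$, the basin value falls from $1-o(1)$ to $0$ within polylogarithmic factors of $n=\sqrt m$. By contrast, once the pattern may change, $n^2h$ of order $m$ suffices to fit the labels \citep{ysj}. The two theorems are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\appendix

\section{Proofs of Basin Properties}\label{app:basin}

\subsection{Proof of Lemma~\ref{lem:basin}}

The rays from $\W^{(0)}$ lie in $\mathcal B$, so $P(\mathcal B)=\R^m$. Let $\W\in\Reg$, and suppose that $L(p)<L(P(\W))$ for some $p$. Along the ray in direction $U(\W,p-P(\W))$, the objective equals
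\[
\varphi(\lambda)=L\big((1-\lambda)P(\W)+\lambda p\big).
\]
This function is convex and $\varphi(1)<\varphi(0)$, so its right derivative at $0$ is negative. As $P$ is smooth on $\Reg$, this proves item 2. If $p$ minimizes $L$, then $\varphi$ decreases strictly until its first minimizer, which proves item 1.

For item 3, let $\W_0,\W_1\in\mathcal B$ lie in a given sublevel set. Since $\mathcal B$ is open and connected, some path $\W_\lambda$ joins them in $\mathcal B$. Put $p_\lambda=(1-\lambda)P(\W_0)+\lambda P(\W_1)$ and
\[
\tilde\W_\lambda=\W_\lambda+U\big(\W_\lambda,\ p_\lambda-P(\W_\lambda)\big).
\]
This path is continuous and has the same endpoints. It lies in $\mathcal B$, because a segment in $\Reg$ joins $\tilde\W_\lambda$ to $\W_\lambda$. Its predictions are $p_\lambda$, so by convexity it stays in the sublevel set. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Let $\W\in\Reg$ and $z_s=O_{h-2}(x_s)$. Then $z_{s,j}>0$ if $s\in B_j$, and $z_{s,j}=0$ otherwise. For a free neuron $i$, let $o_i$ be the indicator vector of $\{j:B_j\cap A_i=\emptyset\}$. We have $\ip{o_i,z_s}=0$ for $s\in A_i$. For $s\notin A_i$, the witness of $s$ shows that $\ip{o_i,z_s}>0$.

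For each $t\in A_i$, fix a witness $j$ of $t$ and define
\[
q_{i,t}=\frac{e_j-Mo_i}{z_{t,j}},\qquad M=\max_{s\notin A_i}\frac{z_{s,j}}{\ip{o_i,z_s}},
\]
with $M=0$ if $A_i=[m]$. This vector is continuous in $\W\in\Reg$, and
\begin{equation}\label{eq:q}
\ip{q_{i,t},z_t}=1,\qquad \ip{q_{i,t},z_s}=0\ \ (s\in A_i\setminus\{t\}),\qquad \ip{q_{i,t},z_s}\le0\ \ (s\notin A_i).
\end{equation}
Let $U(\W,r)$ add, for every pair $(t,\sigma)$, the vector $[\sigma r_t]_+\,q_{i,t}/|v_i|$ to row $i=i(t,\sigma)$ of $W_{h-1}$. This map is continuous and vanishes at $r=0$. By \eqref{eq:q}, positive pre-activations can only increase along $\W+\lambda U$, and negative ones can only decrease. So the ray stays in $\Reg$. The prediction on $x_t$ changes by $\lambda\sum_\sigma\sigma[\sigma r_t]_+=\lambda r_t$. \qed

\section{The Geometry of the Data at Initialization}

For non-zero vectors put $\hat x=x/\|x\|$ and $u(x,x')=1-\ip{\hat x,\hat x'}$. If $g,g'$ are standard Gaussians with correlation $1-u$, let $G(u)=1-2\E\big([g]_+[g']_+\big)$. By the formula of \citet{cs},
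\[
G(u)=u-\frac1\pi\int_0^u\arccos(1-s)\,ds,\qquad u\in[0,2].
\]
We write $G^\ell$ for the $\ell$-fold iterate, so that $\rho_\ell=1-G^\ell(1)$. The function $G$ is increasing and concave, with $G(0)=0$ and $G(2)=1$. Hence $G(u)\ge u/2$, and
\begin{equation}\label{eq:nonexp}
|\log G(u)-\log G(u')|\le|\log u-\log u'|\qquad(u,u'>0).
\end{equation}
Since $\sqrt{2s}\le\arccos(1-s)\le\pi\sqrt{s/2}$, we have $G(u)=u(1-a\sqrt u)$ for some $a\in[0.3,\sqrt2/3]$. Also $x/2\le(1-x)^{-1/2}-1\le2x$ on $[0,2/3]$. Therefore
\begin{equation}\label{eq:step}
\log\frac{G(u)}u\le-0.3\sqrt u,\qquad \frac17\le G(u)^{-1/2}-u^{-1/2}\le1 .
\end{equation}

\subsection{Angles at Finite Width}

The drift $-2/n$ in the next proof was computed by \citet{jn}. We include a derivation because we need bounds that are uniform in $u$.

\begin{lemma}\label{lem:layer}
Let $u=u(x,x')>0$, let $W$ be a standard Gaussian matrix with $n\ge C$ rows, and let $z=[Wx]_+$ and $z'=[Wx']_+$. There is a random variable $\xi$ such that:
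\begin{enumerate}
\item With probability at least $1-Ce^{-cn}$, the vectors $z,z'$ are non-zero and $u(z,z')=G(u)e^\xi$.
\item $\Pr[|\xi|>t]\le Ce^{-cnt^2}$ for all $t>0$.
\item $\log(G(u)/u)+\E\xi\le-\sqrt u/5-1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $x,x'$ to be unit vectors. Write $G=G(u)$. Each row produces pre-activations $g,g'=\sqrt{1-u/2}\,\gamma\pm\sqrt{u/2}\,\tilde\gamma$, with $\gamma,\tilde\gamma$ independent standard Gaussians. Put
\[
X=\frac{[g]_++[g']_+}{\sqrt{2-G}},\qquad Y=\frac{[g]_+-[g']_+}{\sqrt G}.
\]
Then $\E X^2=\E Y^2=1$ and $\E XY=0$. Moreover, $|X|\le2|\gamma|+2|\tilde\gamma|$ and $|Y|\le2|\tilde\gamma|$. Let $\Delta\in\R^3$ be the average of $(X^2-1,Y^2-1,XY)$ over the rows. By Bernstein's inequality, $\Pr[\|\Delta\|>t]\le Ce^{-cn\min\{t,t^2\}}$, uniformly in $u$. We have
\begin{gather*}
Q_+:=\tfrac1n\|z+z'\|^2=(2-G)(1+\Delta_1),\qquad Q_-:=\tfrac1n\|z-z'\|^2=G(1+\Delta_2),\\
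D:=\tfrac4n\|z\|\|z'\|=\sqrt{(Q_++Q_-)^2-4G(2-G)\Delta_3^2}.
\end{gather*}
For small $\Delta$ it follows that $u(z,z')=1-(Q_+-Q_-)/D=Ge^{\psi_G(\Delta)}$, where
\[
\psi_G(\Delta)=\log\frac{4(2-G)\big((1+\Delta_1)(1+\Delta_2)-\Delta_3^2\big)}{D\,(D+Q_+-Q_-)} .
\]
At $\Delta=0$ we have $D=2$, $D+Q_+-Q_-=4-2G\ge2$ and $\psi_G=0$. So for a universal $c_1>0$, the function $\psi$ is jointly smooth on $\{0\le G\le1,\ \|\Delta\|\le c_1\}$, and $D>0$ there. Let $\xi=\psi_G(\Delta)$ if $\|\Delta\|\le c_1$, and $\xi=0$ otherwise. Items 1 and 2 follow.

Let $H_G$ be the Hessian of $\psi_G$ at $0$, and $\Sigma_u$ the covariance of $(X^2,Y^2,XY)$. The variable $\xi$ differs from the second-order Taylor polynomial of $\psi_G$ by at most $C\|\Delta\|^3$. Thus, uniformly in $u$,
\[
\E\xi=\frac{\mathrm{tr}(H_G\Sigma_u)}{2n}+O(n^{-3/2}).
\]
As $u\to0$, we have $(X,Y)\to\sqrt2\,(\gamma,\tilde\gamma)\mathbf 1_{\gamma>0}$. By dominated convergence, $\Sigma_u$ tends to a matrix with diagonal $(5,5,2)$. The quadratic part of $\psi_0$ is $(\Delta_1^2-\Delta_2^2)/2-\Delta_3^2$, so $\frac12\mathrm{tr}(H_G\Sigma_u)\to-2$. Hence there is a universal $u_*>0$ such that $\E\xi\le-1/n$ when $u\le u_*$ and $n\ge C$. When $u>u_*$, we have $\E\xi\le C/n\le\sqrt u/10-1/n$ for large $n$. In both cases item 3 follows from \eqref{eq:step}.
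\end{proof}

\begin{lemma}\label{lem:short}
Suppose that the points are distinct and all hidden layers have size at least $Ch^2\Lambda^3$. With probability at least $1-\eta/10$, for all $\ell\le h-1$ and $s\ne t$, the vectors $O_\ell(x_t)$ are non-zero and
\[
\big|\log u(O_\ell(x_s),O_\ell(x_t))-\log G^\ell(u(x_s,x_t))\big|\le\frac1{100\Lambda}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:layer} to each pair in each layer, conditionally on the earlier layers. By a union bound, with the stated probability its item 1 always holds, with $|\xi|\le1/(100h\Lambda)$. By \eqref{eq:nonexp}, these errors accumulate at most additively.
\end{proof}

\begin{lemma}\label{lem:long}
Suppose that all hidden layers have size $n\ge C\Lambda$. With probability at least $1-\eta/10$, for all $t$ and $1\le\ell\le h-1$, the vectors $O_\ell(x_t)$ are non-zero and
\[
\sqrt{u(O_\ell(x_1),O_\ell(x_t))}\ \le\ r_\ell:=C\min\Big\{\frac1\ell+\frac\Lambda n,\ e^{C\Lambda-\ell/(4n)}\Big\}.
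\]
\end{lemma}

\begin{proof}
A layer maps a given non-zero vector to zero with probability $2^{-n}$, which handles the case $x_t=x_1$. For any other $t$, let $s_\ell$ denote the left side, also for $\ell=0$. Let $\xi_\ell$ be the variable of Lemma~\ref{lem:layer} at layer $\ell$, set to zero after the first failure of item 1. Its conditionally centered versions are martingale differences, which are subgaussian with variance proxy $C/n$. Use Azuma's inequality, items 1 and 3, and a union bound. With the stated probability, for all $t$ and $k<\ell$,
\[
2\log s_\ell\le2\log s_k-\frac15\sum_{i=k}^{\ell-1}s_i-\frac{\ell-k}n+C\sqrt{\frac{(\ell-k)\Lambda}n}.
\]
Taking $k=0$ gives the exponential bound.

For the other bound, fix $\ell$, and put $J=\min\{\ell,\lfloor n/\Lambda\rfloor\}$ and $S_k=\frac1{10}\sum_{i=k}^{\ell-1}s_i$. For $\ell-J\le k<\ell$, the display gives $s_ke^{-S_k}\ge cs_\ell$. Therefore
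\[
e^{-S_{k+1}}-e^{-S_k}\ge\tfrac1{10}s_ke^{-S_k}\ge cs_\ell .
\]
Summing over these $J$ values of $k$ yields $1\ge cJs_\ell$.
\end{proof}

\subsection{Random Neurons on Nearly Parallel Data}

The next lemma is the source of sparse neurons. Let
\[
\alpha(u,\epsilon)=\frac{1+3\epsilon}{1-\epsilon-u}.
\]
For $0<u\le3/4$ and $0\le\epsilon\le1/10$, this lies in $[1,9]$ and is Lipschitz in $(u,\epsilon)$.

\begin{lemma}\label{lem:isolate}
Let $u,\epsilon$ be in this range. Let $z_0,\dots,z_M$ be unit vectors with $u(z_s,z_t)\in[u,(1+\epsilon)u]$ for all $s\ne t$. Let $e^{-\Lambda}\le p\le1/2$ and $\tau=\sqrt{u/\Lambda}$. For a standard Gaussian vector $w$,
\[
\Pr\Big[\ip{w,z_0}\ge\tau\ \text{ and }\ \#\{s\ge1:\ip{w,z_s}\ge-\tau\}\le pM\Big]\ \ge\ \frac{c\sqrt u}{\Lambda}\,p^{\alpha(u,\epsilon)} .
\]
\end{lemma}

\begin{proof}
The case $M=0$ is immediate. For $s\ge1$, let $u_s=u(z_0,z_s)$ and $\zeta_s=z_s-(1-u_s)z_0$, which is orthogonal to $z_0$. For all $s,t\ge1$,
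\[
\ip{\zeta_s,\zeta_t}\ge1-(1+\epsilon)u-(1-u)^2=(1-\epsilon-u)u=:a^2 .
\]
So the point of least norm in the convex hull of the $\zeta_s$ has norm at least $a$. Its direction $e$ is orthogonal to $z_0$ and satisfies $\ip{e,\zeta_s}\ge a$ for every $s$. Since $\|\zeta_s\|^2=2u_s-u_s^2\le2(1+\epsilon)u-u^2$, the component $\zeta_s^\perp$ of $\zeta_s$ orthogonal to $e$ satisfies
\[
\|\zeta_s^\perp\|^2\le(1+3\epsilon)u=:b^2.
\]

Put $k=\sqrt{2\log(1/p)}$ and $\theta=(3\tau+bk)/a$. Let $\mathcal E$ be the event that $\ip{w,z_0}\in[\tau,2\tau]$ and $\ip{w,e}\le-\theta$. We have $\tau/a\le C/\sqrt\Lambda$, $k\le\sqrt{2\Lambda}$ and $b^2/a^2=\alpha(u,\epsilon)$. Hence $\theta\le C\sqrt\Lambda$ and $\theta^2/2\le\alpha(u,\epsilon)\log(1/p)+C$, which gives
\[
\Pr[\mathcal E]\ge c\tau\,\frac{e^{-\theta^2/2}}{1+\theta}\ge\frac{c\sqrt u}\Lambda\,p^{\alpha(u,\epsilon)} .
\]
On $\mathcal E$ we have $\ip{w,z_s}\le-\tau-bk+\ip{w,\zeta_s^\perp}$. The last term is independent of $\mathcal E$, and it is at least $bk$ with probability at most $\frac12e^{-k^2/2}=p/2$. By Markov's inequality, given $\mathcal E$, at most $pM$ indices satisfy $\ip{w,z_s}\ge-\tau$ with probability at least $1/2$.
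\end{proof}

Call a neuron \emph{mixed} if its active set is neither empty nor all of $[m]$.

\begin{lemma}\label{lem:mixed}
If the inputs $z_1,\dots,z_m$ of a Gaussian neuron satisfy $u(z_1,z_t)\le r^2$ for all $t$, then it is mixed with probability at most $Cr\sqrt{\log m}$.
\end{lemma}

\begin{proof}
We may assume that the $z_t$ are unit vectors and $r^2\le1/2$. Write $w=gz_1+w'$ with $w'\perp z_1$. Since $\ip{z_1,z_t}\ge1/2$, a mixed neuron has $|g|\le2\max_t|\ip{w',z_t}|$. This maximum is independent of $g$, and each $\ip{w',z_t}$ has variance at most $2r^2$. So its expectation is at most $Cr\sqrt{\log m}$. The claim follows because $g$ has a bounded density.
\end{proof}

\section{Proofs of Main Theorems}\label{app:main}

\subsection{Existence of a Free Cover}

Thms.~\ref{thm:main} and~\ref{thm:orth} both follow from the next statement.

\begin{proposition}\label{prop:cover}
There is a universal constant $C_0$ for which the following holds. Let $h\ge4$, $0\le\epsilon\le1/20$ and $u_1,u_2\in[1/(4h^2),3/4]$. Suppose that for all $s\ne t$,
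\[
G^{h-3}(u(x_s,x_t))\in[u_1,(1+\epsilon)u_1],\qquad G^{h-2}(u(x_s,x_t))\in[u_2,(1+\epsilon)u_2].
\]
Put $\alpha_k=\alpha(u_k,\epsilon)$. If all hidden layers have size at least $C_0h^3\Lambda^4$ and
\begin{equation}\label{eq:size}
\Big(\frac{n_{h-2}}{C_0h^3\Lambda^4}\Big)^{1/\alpha_1}\Big(\frac{n_{h-1}}{C_0h\Lambda^2}\Big)^{1/\alpha_2}\ge m,
\end{equation}
then the initialization has a free cover with probability at least $1-\eta$.
\end{proposition}

\begin{proof}
We reserve a small part of layer $h-2$ for witnesses. It will be too small to have much influence on layer $h-1$. Let $\beta=c_0/(h\Lambda)^2$, where $c_0\le1/4$ is a small constant fixed in Step 4. The constant $C_0$ is chosen afterwards, and the constants $c,C$ below depend on neither.

Call the last $n''=\lceil\beta n_{h-2}\rceil\le2\beta n_{h-2}$ neurons of layer $h-2$ \emph{reserved}. Split $O_{h-2}(x_t)=(z_t',z_t'')$ and the rows $w_i=(w_i',w_i'')$ of $W_{h-1}$ accordingly, with double primes marking the reserved coordinates. Let $f_t=O_{h-3}(x_t)$ and
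\[
K=\min\Big\{\frac m2,\ \Big(\frac{n_{h-2}}{C_0h^3\Lambda^4}\Big)^{1/\alpha_1}\Big\}\ge1 .
\]
We reveal the weights in four steps. Each step fails with probability at most $\eta/4$.

\emph{Step 1: layers $1,\dots,h-3$ and the unreserved neurons.} Apply Lemma~\ref{lem:short} to the network without its reserved neurons, and condition on its conclusion. Put $\nu=1/(100\Lambda)$. The families $(\hat f_t)$ and $(\hat z_t')$, for $k=1$ and $k=2$ respectively, satisfy the hypothesis of Lemma~\ref{lem:isolate} with parameters $u_ke^{-\nu}$ and $(1+\epsilon)e^{2\nu}-1\le1/10$. So do their subfamilies. The resulting exponents are at most $\alpha_k+C/\Lambda$, and $p^{C/\Lambda}\ge e^{-C}$ for $p\ge e^{-\Lambda}$. Decreasing $\tau$ only enlarges the event in that lemma. Thus, for both families, the event holds with
\begin{equation}\label{eq:iso}
\tau=\frac c{h\sqrt\Lambda}\qquad\text{and with probability at least}\qquad\frac c{h\Lambda}\,p^{\alpha_k}.
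\end{equation}

\emph{Step 2: the vectors $w_i'$ and the output weights.} Define
\[
\bar A_i=\{s:\ip{w_i',\hat z_s'}\ge-\tau\}.
\]
Fix $(t,\sigma)$ and use \eqref{eq:iso} with $p=K/m$. Independently for each $i$, with probability at least $c(K/m)^{\alpha_2}/(h\Lambda)$,
\begin{equation}\label{eq:select}
\ip{w_i',\hat z_t'}\ge\tau,\qquad|\bar A_i|\le K+1,\qquad\sigma v_i\ge1 .
\end{equation}
We have $n_{h-1}(K/m)^{\alpha_2}\ge2^{-9}C_0h\Lambda^2$. This follows from \eqref{eq:size} if $K<m/2$, and from the lower bound on the layer sizes if $K=m/2$. So the probability that no $i$ satisfies \eqref{eq:select} is at most $e^{-cC_0\Lambda}$. By a union bound, we can select such a neuron $i(t,\sigma)$ for all $2m$ pairs.

\emph{Step 3: the incoming weights of the reserved neurons.} These are independent of the sets $\bar A_i$ and of the selection. Fix a selected $i$ and any $s\in[m]$. Use \eqref{eq:iso} with $p=1/(3K)$, with $\hat f_s$ as the distinguished vector and $\{\hat f_t:t\in\bar A_i\setminus\{s\}\}$ as the others. Here $pM<1$. So each reserved neuron $j$ independently satisfies
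\begin{equation}\label{eq:witness}
O_{h-2}(x_s)_j\ge\tau\|f_s\|\qquad\text{and}\qquad B_j\cap\bar A_i\subseteq\{s\}
\end{equation}
with probability at least $cK^{-\alpha_1}/(h\Lambda)$. Since $n''K^{-\alpha_1}\ge c_0C_0h\Lambda^2$, the probability that none does is at most $e^{-cc_0C_0\Lambda}$. Take a union bound over the at most $2m^2$ pairs $(i,s)$.

\emph{Step 4: the vectors $w_i''$.} By Bernstein's inequality and a union bound, outside an event of unconditional probability at most $\eta/8$, every $s$ satisfies
\[
\|z_s''\|^2\le n''\|f_s\|^2\qquad\text{and}\qquad\|z_s'\|^2\ge n_{h-2}\|f_s\|^2/8.
\]
Then $\|z_s''\|\le4\sqrt\beta\,\|z_s'\|$. The $w_i''$ are independent of everything revealed so far. Hence, except with probability $\eta/8$, for all selected $i$ and all $s$,
\[
|\ip{w_i'',z_s''}|\le C\sqrt{\beta\Lambda}\,\|z_s'\|<\tau\|z_s'\|,
\]
where the last inequality fixes $c_0$.

Consequently $t\in A_i\subseteq\bar A_i$ for $i=i(t,\sigma)$. By \eqref{eq:witness}, this neuron is free. Finally, all inputs to all hidden layers are non-zero. So almost surely no pre-activation or output weight vanishes, and $\W^{(0)}\in\Reg$.
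\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}

Let $\bar u_\ell=G^\ell(2)$. By \eqref{eq:step}, $\ell/7\le\bar u_\ell^{-1/2}\le\ell+1$. With $j=\lceil10/\delta\rceil$, we have $\bar u_j\le\delta^2/2\le u(x_s,x_t)\le2$ for $s\ne t$. Monotonicity and \eqref{eq:step} now give
\[
G^\ell(u(x_s,x_t))\in[\bar u_{\ell+j},\bar u_\ell],\qquad\frac{\bar u_\ell}{\bar u_{\ell+j}}\le\Big(1+\frac{7j}\ell\Big)^2 .
\]
Take $u_1=\bar u_{h-3+j}$, $u_2=\bar u_{h-2+j}$ and $1+\epsilon=(1+7j/(h-3))^2$. If $\delta h$ is a large enough constant or more, then $j\le h$ and $\epsilon\le1/20$. Also $1/(4h^2)\le u_k\le49/h^2\le3/4$ and $\epsilon\le C/(\delta h)$. Thus $\alpha_1,\alpha_2\le\alpha:=1+C_1/(\delta h)$ for a universal $C_1$.

Both bases in \eqref{eq:size} are at least $1$, so \eqref{eq:size} follows from $n_{h-2}n_{h-1}\ge C_0^2h^4\Lambda^6m^\alpha$. Proposition~\ref{prop:cover} completes the proof. \qed

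\subsection{Proof of Thm.~\ref{thm:orth}}

By monotonicity and \eqref{eq:nonexp}, $G^\ell(u(x_s,x_t))/(1-\rho_\ell)\in[1-\mu,1+\mu]$. Take
\[
u_1=(1-\mu)(1-\rho_{h-3}),\qquad u_2=(1-\mu)(1-\rho_{h-2}),\qquad\epsilon=\frac{2\mu}{1-\mu}.
\]
Since $(\ell+1)^{-2}\le1-\rho_\ell\le1-1/\pi$ for $\ell\ge1$, these are admissible in Proposition~\ref{prop:cover} for small $\mu$. As $\mu\to0$, we have $1/\alpha_1+1/\alpha_2\to\rho_{h-3}+\rho_{h-2}$. Fix $\mu$ so that $\gamma(1/\alpha_1+1/\alpha_2)>1$. With $\eta=1/m$, the size conditions of the proposition hold for all large $m$. \qed

\subsection{Proof of Proposition~\ref{prop:pgd}}

Let $\mathcal K$ be the cone and $z_t=O_{h-2}(x_t)$. On $\mathcal K$, the predictions are given by the linear map $(TW)_t=\sum_{i:t\in A_i}v_i\ip{w_i,z_t}$. We work on the event constructed in the proof of Proposition~\ref{prop:cover}.

By Bernstein's inequality, except with probability $\eta$, we also have $\|v\|^2\le2n$, and each layer $\ell$ multiplies the squared norm of each point by $n_\ell/2$, up to a factor $e^{\pm1/h}$. Then all $\|f_t\|$ are within constant factors of one number $\varrho$. It follows that $\|z_t\|\le C\sqrt n\varrho$ and $\|T\|^2\le Cmn^2\varrho^2$.

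Use the witnesses \eqref{eq:witness} in the proof of Lemma~\ref{lem:key}. Both $z_{t,j}$ and $\ip{o_i,z_s}$, for $s\notin A_i$, are at least $c\tau\varrho$. So $M\le C\sqrt n/\tau$ and $\|q_{i,t}\|\le Cn/(\tau^2\varrho)$. The selected neurons have $|v_i|\ge1$. Hence $U=U(\W^{(0)},r)$ satisfies
\[
U\in\mathcal K,\qquad TU=r,\qquad\|T\|^2\|U\|_F^2\le Cm^2n^4\tau^{-4}\|r\|^2\le\kappa\|r\|^2 .
\]

Let $F(W)=\frac12\|TW-y\|^2$. A projected gradient step of size $\|T\|^{-2}$ from $W\in\mathcal K$ minimizes, over $W'\in\mathcal K$, the upper bound
\[
F(W')\le F(W)+\ip{\nabla F(W),W'-W}+\tfrac12\|T\|^2\|W'-W\|_F^2 .
\]
Take $r=y-TW$. At $W'=W+U/\kappa\in\mathcal K$, the right side is at most $(1-2/\kappa+1/\kappa)F(W)$. \qed

\subsection{Proof of Thm.~\ref{thm:upper}}\label{app:upper}

Let $h_0=\lceil C_2\log(m)/\delta\rceil\le h$, with $C_2$ a large constant. The width assumption implies the hypotheses of Thm.~\ref{thm:main} at depth $h_0$, with failure probability $\eta/2$. If $h=h_0$ we are done.

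Otherwise, attach an auxiliary Gaussian output neuron to layer $h_0-1$, and take a free cover of the resulting network. Given $y\in\R^m$, keep the first $h_0-2$ layers, and replace row $i$ of $W_{h_0-1}$ by
\[
\sum_{(t,\sigma):\ i(t,\sigma)=i}[\sigma y_t]_+\,q_{i,t}.
\]
By \eqref{eq:q}, this respects the weak inequalities. On the data, the outputs of the neurons with auxiliary sign $\sigma$ now add up to $[\sigma y]_+$.

It remains to carry these two non-negative vectors to the output. Consider a layer $\ell\ge h_0$, and condition on its inputs satisfying the bound in Lemma~\ref{lem:long}. By Lemma~\ref{lem:mixed}, each of its neurons is mixed with probability at most $C(1/h_0+\Lambda/n)\sqrt{\log m}\le1/2$. By symmetry, it is active on all points with probability at least $1/4$. So except with probability $\eta/2$, each such layer has two always-active neurons, and in layer $h-1$ they can be chosen with opposite output signs.

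Pass $[y]_+$ and $[-y]_+$ through these neurons with unit weights, ending at the neurons with positive and negative output sign respectively. Give those two neurons output weights $1$ and $-1$, and set all other weights above layer $h_0-1$ to zero. This network lies in $\overline\Reg$ and predicts $y$. \qed

\section{Poor Basin Structure for Narrow Networks}\label{app:lower}

\subsection{Proof of Thm.~\ref{thm:lower}}

We may assume $n\le m$, since otherwise the bound is vacuous. We first bound the number $N$ of mixed neurons. Use the first bound in Lemma~\ref{lem:long} for $\ell\le C_3n\Lambda$ and the second beyond that, with $C_3$ large. This gives
\[
\sum_{\ell\ge1}r_\ell\le C\log(n\Lambda)+C\Lambda^2+Cne^{-\Lambda}\le C\Lambda^2 .
\]
Let $\mathcal E_\ell$ be the event that the conclusion of Lemma~\ref{lem:long} holds at layer $\ell$, and let $N_{\ell+1}$ count the mixed neurons of layer $\ell+1$. Given the first $\ell$ layers, $N_{\ell+1}$ is binomial. On $\mathcal E_\ell$, its mean is at most $Cnr_\ell\sqrt\Lambda$ by Lemma~\ref{lem:mixed}. Conditioning successively, we get
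\[
\E\exp\Big(\sum_{\ell=1}^{h-2}N_{\ell+1}\mathbf 1_{\mathcal E_\ell}\Big)\le\exp(Cn\Lambda^{5/2}).
\]
The first layer contributes at most $n$. By Markov's inequality and Lemma~\ref{lem:long}, $N\le Cn\Lambda^{5/2}$ with probability at least $1-\eta/2$. Fix such an initialization.

Let $\W\in\overline\Reg$. On the data, a neuron that is not mixed at initialization outputs either always zero or always its pre-activation. A mixed neuron outputs its pre-activation times a factor in $\{0,1\}$, which depends on the point but not on $\W$. By induction over the layers, each pre-activation, and also the output, is on the data an affine function of the input and of the outputs of earlier mixed neurons.

Record the coefficients of these affine functions for the $N$ mixed neurons and for the output. There are at most
\[
V=(N+1)(N+d+1)\le Cn(n+d)\Lambda^5
\]
of them, and each $P_t(\W)$ is a fixed polynomial of degree at most $N+1\le V$ in these coefficients. A common shift of all predictions can be absorbed in the constant term of the output.

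We may assume $V\le m$, since otherwise the claim is vacuous. We use Warren's bound in the following form \citep[Cor.~2.1]{gj}: $m\ge V$ real polynomials of degree at most $D$ in $V$ variables take at most $(8eDm/V)^V$ sign patterns in $\{-1,0,1\}^m$. Hence the set
\[
\mathcal S=\big\{(\sign(P_t(\W)-a))_{t\in[m]}:\ \W\in\overline\Reg,\ a\in\R\big\}
\]
has at most $(8em)^V$ elements. It does not depend on the labels. By Hoeffding's inequality, with probability at least $1-\eta/2$,
\[
\max_{\sigma\in\mathcal S}\ \frac1m\ip{y,\sigma}\le C\sqrt{V\Lambda/m}.
\]
Finally, let $\bar p=\frac12\int_{-1}^1\sign(p-a)\,da$, which is $p$ clipped to $[-1,1]$. For $y_t=\pm1$ we have $(p-y_t)^2\ge(\bar p-y_t)^2\ge1-2y_t\bar p$. Averaging over the points, every $\W\in\overline\Reg$ satisfies
\[
L(P(\W))\ge1-2\max_{\sigma\in\mathcal S}\frac1m\ip{y,\sigma}\ge1-C\Lambda^3\sqrt{\frac{n(n+d)}m}.
\]
This proves the theorem. \qed

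\subsection{The Role of Separation}\label{app:sep}

Take four points along a great circle, at consecutive distances $\delta$, with labels $1,-1,1,-1$. Suppose that the layer sizes satisfy the hypothesis of Lemma~\ref{lem:short}, and that there are $N_{\rm all}$ hidden neurons in total. Since $G(u)\le u$, Lemmas~\ref{lem:short} and~\ref{lem:mixed} show that no neuron is mixed, with probability at least $1-\eta-C\delta N_{\rm all}$. In that case every network in $\overline\Reg$ agrees with an affine function on the four points. The segment joining the positive points crosses the one joining the negative points, so no such network fits the labels. The size of the network in Thm.~\ref{thm:main} must therefore grow at least linearly in $1/\delta$.

\end{document}
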